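\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{Minimax Regret for Time-Varying Bayesian Optimization with Mat\'ern Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bandit optimization of a sequence of functions of bounded norm in the reproducing kernel Hilbert space (RKHS) of a Mat\'ern-$\nu$ kernel on $[0,1]^d$, when the total variation of the sequence in the RKHS norm is $P_T$. For every $\nu>0$ and $d\ge1$, and without knowledge of $P_T$, we obtain dynamic regret $\tO(T^{(\nu+d)/(2\nu+d)}+P_T^{\zeta}T^{1-\zeta})$ with $\zeta=\min\{1/3,\nu/(2\nu+d)\}$. The best previous bound has $\nu/(3\nu+d)$ in place of $\zeta$ and requires $P_T$ to be known. Our bound matches the lower bound of Cai and Scarlett up to logarithmic factors. It answers their open question by showing that a budget in the RKHS norm is strictly easier than a budget in the supremum norm. The algorithms retain fine spatial scales for longer than coarse ones. They are not computationally efficient.
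\end{abstract}

\section{Introduction}
In Bayesian optimization, a learner queries an unknown function one point at a time, sees noisy values, and tries to collect nearly the maximum value. In the frequentist version of the problem, the function has bounded norm in the RKHS of a known kernel~\cite{srinivas}. For a fixed function, regret $\tO(\sqrt{T\gamma_T})$ is attainable in $T$ rounds, where $\gamma_T$ is the maximum information gain~\cite{valko}. For the Mat\'ern-$\nu$ kernel in dimension $d$, this gives the optimal rate $T^{(\nu+d)/(2\nu+d)}$~\cite{vakili,scarlett}.

When the objective is a demand curve or the quality of a wireless link, it drifts while it is being learned. A common model bounds the total drift by a budget~\cite{besbes,cheung}. For functions, one must also choose the norm in which drift is measured. A narrow bump is small in the supremum norm but large in the RKHS norm, so the choice may affect the achievable regret.

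Zhou and Shroff~\cite{zhou} introduced the budget $\sum_t\norm{f_{t+1}-f_t}_\cH\le P_T$ in the RKHS norm. They proved regret $\tO(\gamma_T^{7/8}(1+P_T)^{1/4}T^{3/4})$ for restarted and sliding-window GP-UCB with known $P_T$. Hong, Li and Tewari~\cite{hong} improved the leading term to $\tO(\gamma_T^{1/3}P_T^{1/3}T^{2/3})$ without knowing $P_T$. For Mat\'ern kernels with $\nu>1/2$ and known $P_T$, Iwazaki and Takeno~\cite{iwazaki} obtained $\tO(P_T^{\nu/(3\nu+d)}T^{(2\nu+d)/(3\nu+d)})$, which to our knowledge is the best bound so far. The last two results use only the variation in the supremum norm, and under that weaker assumption the last rate is optimal~\cite{iwazaki,cai}. For the RKHS-norm budget, Cai and Scarlett~\cite{cai} proved a polynomially smaller lower bound and asked whether the upper bound can be improved. Recent work on drifting linear bandits~\cite{hu}, on adversarial kernel bandits~\cite{zhang,iwazakiadv}, and on online RKHS regression~\cite{rokhlin} concerns different models.

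We close this gap. Our contributions are the following.
\begin{itemize}
\item We give an elimination algorithm with multi-scale forgetting, MSF. When tuned with $P_T$, it matches the lower bound of~\cite{cai} up to logarithmic factors for all $\nu$ and $d$.
\item We give an adaptive version, A-MSF, which has the same guarantee and does not know $P_T$.
\end{itemize}
For example, let $\nu=d$ and $P_T=\Theta(1)$. The exponent of $T$ is $25/24$ in the bound quoted from~\cite{zhou}, $7/9$ in~\cite{hong}, $3/4$ in~\cite{iwazaki}, and $2/3$ here.

\section{Problem Statement and Preliminaries}
In round $t=1,\dots,T$ the learner picks $x_t\in\cX=[0,1]^d$ and sees $y_t=f_t(x_t)+\eta_t$. Given $x_t$ and everything that precedes it, $\eta_t$ has mean zero and is $R$-sub-Gaussian. The dynamic regret is
\[
\cR(T)=\sum_{t=1}^T\Big(\max_{x\in\cX}f_t(x)-f_t(x_t)\Big).
\]

\textbf{Regularity Assumptions.} Let $k$ be a Mat\'ern kernel with smoothness $\nu>0$ and $k(x,x)=1$, and let $\cH$ be its RKHS on $\cX$. In particular, $\norm{f}_\infty\le\norm{f}_\cH$. We assume $\norm{f_t}_\cH\le B$ for all $t$. The quantities $k,d,B,R$ are known and fixed, and we may take $B,R\ge1$. The symbol $\lesssim$ hides constants that depend only on them. The symbol $\tO$ also hides powers of $\ln(2T/\delta)$, where $\delta$ is the failure probability. We write $[n]=\{1,\dots,n\}$ and
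\[
\alpha=\frac{\nu}{2\nu+d},\qquad \beta=\max\Big\{2,\,1+\frac d\nu\Big\},
\]
and we put $\zeta=1/(1+\beta)=\min\{1/3,\alpha\}$.

\textbf{Time-varying Assumptions.} The functions are fixed before the first round and satisfy
\[
\sum_{t=1}^{T-1}\norm{f_{t+1}-f_t}_\cH\le P_T .
\]
We set $f_t=f_T$ for $t>T$, which adds no variation.

\textbf{Surrogate Model.} Both algorithms work with binary observations on a finite set. Let $\bar B=B+R\sqrt{2\ln(2T/\delta)}$. Replace $y_t$ by a random sign whose mean is $y_t/\bar B$ clipped to $[-1,1]$. Given the past and $x_t$, the mean of this sign differs from $f_t(x_t)/\bar B$ by at most
\[
\frac1{\bar B}\int_{\bar B-B}^\infty 2e^{-z^2/(2R^2)}\,dz\le\frac\delta T .
\]
Except with probability $\delta$, the run can therefore be coupled with one in which all these means are exact. Also, $x\mapsto k(\cdot,x)\in\cH$ is uniformly continuous. So there is a finite $\cX_0\subset\cX$ such that $\max_{\cX_0}f\ge\max_\cX f-1/T$ whenever $\norm f_\cH\le1$.

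After dividing the functions by $\bar B=\tO(1)$, it suffices to treat the following model. We have $\norm{f_t}_\cH\le1$, queries and maxima are restricted to $\cX_0$, and $y_t=\pm1$ has conditional mean $f_t(x_t)$. Concretely, $y_t=1$ if and only if $\omega_t\le(1+f_t(x_t))/2$, where the $\omega_t$ are independent and uniform on $[0,1]$. We write $P(I)$ for the variation of the rescaled sequence within an interval $I$, and $P\le\min\{P_T,2T\}$ for its total variation. No bound below depends on $|\cX_0|$.

\section{Main Results}
We describe the two algorithms and then state their guarantees.

\subsection{Algorithms}
A change of RKHS norm $\tau$ moves the detail of a function at spatial scale $2^{-i}$ by only about $\tau2^{-i\nu}$. For a target accuracy $\eps$, this detail needs to be relearned only after variation
\[
\tau_i=\eps\,2^{i\nu}.
\]
Pairing fine spatial scales with coarse time scales is the principle of sparse grids~\cite{bungartz}. The difficulty is that the learner can only afford to query near-optimal points, and the set of these points moves.

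MSF takes a parameter $\eps\in[1/T,1]$, which we round down to the form $\eps=2^{-K}$. Let
\[
J=\lceil\nu^{-1}\log_2(C_0/\eps)\rceil,\qquad \Lambda=\lceil C_1\ln(2T/\delta)\rceil,
\]
where first $C_0$ and then $C_1$ are sufficiently large constants.

\textbf{Probes.} Let $\cC_j$ be the partition of $\cX$ into $2^{jd}$ dyadic cubes, with boundaries assigned so that the partitions are nested. Let $\Pi$ be the space of polynomials of degree less than $\nu+d/2$. Put $m=\dim\Pi$ and $n_j=m2^{jd}$. For a finitely supported signed measure $a$, write $a(f)=\int f\,da$, and let $\norm a_1$ be its total mass in absolute value.

Fix a nonempty $S\subset\cX_0$. For each cube $C$ that meets $S$, view the point masses $\delta_x$, $x\in S\cap C$, as functionals on $\Pi$. Among them choose a basis $\{\delta_v:v\in S_C\}$ of their span that has maximal volume. By Cramer's rule, every such $\delta_x$ has coefficients in $[-1,1]$ in this basis, which is a barycentric spanner~\cite{awerbuch}. For a signed measure $\mu$ on $S\cap C$, let $\cI_C\mu$ be the unique signed measure on $S_C$ that agrees with $\mu$ on $\Pi$. Then $\cI_C$ is linear, $|S_C|\le m$, and $\norm{\cI_C\delta_x}_1\le m$. The \emph{scale-$j$ probes} of $S$ are
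\[
a_{C,v}=\frac{\delta_v-\cI_{C'}\delta_v}{m+1},\qquad C\in\cC_j,\ v\in S_C,
\]
where $C'$ is the parent of $C$, and $\cI_{C'}=0$ if $j=0$. There are at most $n_j$ of them. Each is supported in $S$ and has $\norm a_1\le1$.

To \emph{query} a probe $a$ in round $t$, draw $x_t$ from $|a|/\norm a_1$ and record $\norm a_1\operatorname{sign}(a(\{x_t\}))\,y_t$. If $a=0$, play any point of $S$ and record $0$. The record lies in $[-1,1]$ and has mean $a(f_t)$.

For $x\in S$, let $C_j\in\cC_j$ contain $x$ and let $\mu^x_j=\cI_{C_j}\delta_x$. From estimates $\hat a_{C,v}$ of the probe values we form
\begin{equation}\label{eq:rec}
\hat f(x)=(m+1)\sum_{j=0}^J\sum_{v\in S_{C_j}}\mu^x_j(\{v\})\,\hat a_{C_j,v}.
\end{equation}
The absolute values of the coefficients in~\eqref{eq:rec} sum to at most $W=m(m+1)(J+1)$.

\textbf{Schedule.} For each \emph{level} $\ell=0,\dots,K$, put
\[
\Delta_\ell=2^{-\ell},\qquad b_\ell=\Delta_\ell/\eps,\qquad h_\ell=2\Lambda b_\ell/\Delta_\ell^2 .
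\]
For $0\le j\le J$, let $r_{\ell j}$ be the least integer $r\ge0$ with $2^rb_\ell\ge n_j$. There is one \emph{unit} for each triple $(\ell,j,r)$ with $0\le r\le r_{\ell j}$, so there are $\tO(1)$ units. Time is divided into \emph{epochs}. In every epoch, each unit of level $\ell$ has a \emph{slot} of $h_\ell$ consecutive rounds, in the order given by Algorithm~\ref{alg:msf}. The epoch length $H$ and the number of epochs $L=\lceil T/H\rceil$ satisfy
\begin{equation}\label{eq:HL}
\eps^{-2}\le H=\tO(\eps^{-2}),\qquad L\le\eps^2T+1 .
\end{equation}
A unit remembers its own inputs and observations from all epochs, and uses no other data.

\begin{algorithm}[t]
\caption{MSF}\label{alg:msf}
\DontPrintSemicolon
\KwIn{horizon $T$, accuracy $\eps$, confidence $\delta$}
\For{each epoch $e=1,\dots,L$}{
 $S_0=\cX_0$\;
 \For{$\ell=0,\dots,K$}{
  \For{$j=0,\dots,J$}{
   list the scale-$j$ probes of $S_\ell$, padded with zero probes to length $2^{r_{\ell j}}b_\ell$\;
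   \For{$r=r_{\ell j},\dots,0$}{
    unit $(\ell,j,r)$ runs its slot and answers half of the list (all of it if $r=0$)\;
    remove the answered probes from the list\;
   }
  }
  form $\hat f$ on $S_\ell$ from the answers by \eqref{eq:rec}\;
  $S_{\ell+1}=\{x\in S_\ell:\hat f(x)\ge\max_{S_\ell}\hat f-14W\Delta_\ell\}$\;
 }
}
\end{algorithm}

\textbf{Sampling in a unit.} Fix a unit $(\ell,j,r)$ and drop the subscript $\ell$. Put $n=2^rb$ and $p=b/n$. In epoch $e$, the unit receives probes $a_{e,1},\dots,a_{e,n}$ and draws a uniformly random set $\cT_e\subset[n]$ of size $b$. Each round of the slot is independently a \emph{training} round or a \emph{test} round, with equal probabilities. A training round queries $a_{e,u}$ for a uniform $u\in[n]$, and a test round does so for a uniform $u\in\cT_e$. Let
\begin{align*}
Z_{e,u}&=\tfrac{2n}{h}\times(\text{sum of the training records of }u),\\
Y_{e,u}&=\tfrac{2b}{h}\times(\text{sum of the test records of }u).
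\end{align*}
If $r=0$, then $\cT_e=[n]$, and the answers are the $Y_{e,u}$. If $r\ge1$, the unit combines the following experts.

\textbf{Experts.} An expert is a guess of when the variation occurs. Formally, it is a nondecreasing map $\kappa:[L]\to\{0,\dots,2T/\eps\}$ with $\kappa(1)=0$. For $j\le i\le J$, put $\kappa_i(e)=\lfloor\kappa(e)\tau_j/\tau_i\rfloor$.

Let $U_i\subset\cH$ be the orthogonal complement of
\[
\Big\{f\in\cH:\int_Cf\pi\,dx=0\ \text{ for all }C\in\cC_i,\ \pi\in\Pi\Big\}.
\]
Then $U_i\subset U_{i+1}$ and $\dim U_i\le n_i$. Let $D_j$ be the orthogonal projection onto $U_j$. For $j<i\le J$, let $D_i$ be the orthogonal projection onto $U_i\cap U_{i-1}^\perp$. We identify a probe with its representer in $\cH$, which has norm at most $1$. Expert $\kappa$ uses the feature vector
\[
\varphi_{e,u}\in\bigoplus_{i=j}^J\ \bigoplus_{q=0}^{\kappa_i(L)}D_i\cH
\]
that equals $D_ia_{e,u}$ in position $(i,\kappa_i(e))$ for each $i$, and is zero elsewhere. Thus $\norm{\varphi_{e,u}}\le1$, and the expert forgets scale $i$ whenever $\kappa_i$ increases. Define
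\begin{align*}
V_e&=\eps^2\,\mathrm{Id}+\sum_{e'\le e}\sum_{u'\in[n]}\varphi_{e',u'}\varphi_{e',u'}^\top,\\
c^{e,u}_{e',u'}&=\varphi_{e,u}^\top V_e^{-1}\varphi_{e',u'},\qquad \sigma^2_{e,u}=c^{e,u}_{e,u}.
\end{align*}
At the end of the slot, the expert computes the truncated ridge estimate
\begin{equation}\label{eq:g}
g^\kappa_{e,u}=\sum_{e'\le e}\sum_{u'\in[n]}c^{e,u}_{e',u'}\,\ind\big\{|c^{e,u}_{e',u'}|\le p/\Delta\big\}\,Z_{e',u'}.
\end{equation}
It is \emph{sure} at $(e,u)$ if $\sigma_{e,u}^2\le p$, and \emph{unsure} otherwise.

\textbf{Aggregation.} The unit keeps a probability vector on the experts, starting from $w_1(\kappa)\propto(2L)^{-\kappa(L)}$. Let $\psi_{e,u}$ be the $w_e$-weight of the experts that are unsure at $(e,u)$. The unit selects the $n/2$ indices with the smallest $\psi_{e,u}$, breaking ties by index. For each of them it answers with the smallest $w_e$-weighted median of the values $g^\kappa_{e,u}$.

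Expert $\kappa$ is \emph{caught} in epoch $e$ if, for some $u\in\cT_e$, it is sure and $|g^\kappa_{e,u}-Y_{e,u}|>4\Delta$. The update is $w_{e+1}(\kappa)\propto w_e(\kappa)\exp(-\lambda_e(\kappa))$, where
\[
\lambda_e(\kappa)=\ind\{\kappa\text{ caught}\}+\frac pn\,\#\{u:\kappa\text{ unsure at }(e,u)\}.
\]

\textbf{Unknown budget.} For A-MSF (Algorithm~\ref{alg:ada}), round $T$ up to $T=2^Q$ with $Q\ge1$. For $0\le i\le Q$ put
\[
\eps_i=2^{-i\alpha},\qquad G_i=2^i\eps_i,\qquad \rho_i=T\eps_i ,
\]
and let $M=Q+1$. A \emph{copy of order $i$} is a fresh run of MSF on $\cX_0$ with accuracy $\eps_i$ and confidence $\delta/(10T^2)$. In phase $q$, a \emph{main} copy of order $q$ is compared with short-lived \emph{challengers} of orders $i<q$. A random index $\iota_t$ decides which copy receives the observation of round $t$. The \emph{score} of a challenger of order $i$ is
\[
M\sum_t y_t\big(\ind\{\iota_t=i\}-\ind\{\iota_t=q\}\big),
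\]
summed over the rounds it has run so far. The threshold $\Gamma=\tO(1)$ is fixed in Section~\ref{sec:ada} and does not depend on $P_T$.

\begin{algorithm}[t]
\caption{A-MSF (stopped after $T$ rounds in total)}\label{alg:ada}
\DontPrintSemicolon
\KwIn{horizon $T=2^Q$, confidence $\delta$}
\For{phase $q=Q,Q-1,\dots,0$}{
 discard all copies and start a main copy of order $q$ with horizon $T$\;
 for each $i<q$, cut the next $T$ rounds into blocks of length $2^i$ (blocks of order $i$), and select each independently with probability $p_i=\eps_q/\eps_i$\;
 \Repeat{for some $i<q$, more than $4p_i\rho_q/G_i+\Lambda$ challengers of order $i$ were halted in this phase}{
  for each selected block that begins now, start a challenger of its order, to run on that block\;
  every running copy proposes a point\;
  draw $\iota_t$ uniformly from $\{0,\dots,Q\}$\;
  if a copy of order $\iota_t$ is running, play its proposal and give it $y_t$; otherwise play the main proposal\;
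  give every running copy of order other than $\iota_t$ an independent fair sign\;
  halt each challenger whose score exceeds $4\Gamma G_i$ in absolute value, where $i$ is its order\;
 }
}
\end{algorithm}

Several ingredients come from earlier work. Local polynomial models were used for smooth bandits in~\cite{liu}. Separating data into layers to obtain independence is due to Auer~\cite{auer}, and randomizing within a batch to estimate its average function appears in~\cite{iwazaki}. Setting aside points of high leverage follows~\cite{dunagan}, and truncation inside least squares follows~\cite{shao}. The aggregation rule draws on label-efficient prediction~\cite{cesa} and on prediction with abstentions~\cite{sayedi}. The random schedule of challengers is modeled on~\cite{ago,wei}. Unlike~\cite{wei}, we compare rewards directly and need no optimistic estimates.

\subsection{Regret Bounds}
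\begin{thm}\label{thm:msf}
Let $\eps\in[1/T,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, MSF satisfies
\[
\cR(T)=\tO\big(\eps T+\eps^{-1-d/\nu}+P_T\,\eps^{-\beta}\big).
\]
\end{thm}

\begin{thm}\label{thm:ada}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, A-MSF, which is not given $P_T$, satisfies
\begin{equation}\label{eq:main}
\cR(T)=\tO\Big(T^{\frac{\nu+d}{2\nu+d}}+P_T^{\zeta}\,T^{1-\zeta}\Big),
\end{equation}
where $\zeta=\min\{1/3,\ \nu/(2\nu+d)\}$.
\end{thm}

\noindent\textbf{Remark.}
(1) If $P_T\le T$ is known, Theorem~\ref{thm:msf} with $\eps=\max\{T^{-\alpha},(P_T/T)^\zeta\}$ already gives~\eqref{eq:main}.

(2) Let the noise be independent Gaussian with fixed positive variance, and let $P_T\le T$. By~\cite[Theorem~3]{cai}, the worst-case expected regret of every algorithm is $\Omega(P_T^{\alpha}T^{1-\alpha})$ if $\nu\le d$, and $\Omega(P_T^{1/3}T^{2/3})$ if $\nu\ge d$. By~\cite{scarlett}, it is $\Omega(T^{1-\alpha})$ even when $P_T=0$. Taking $\delta=1/T$ shows that~\eqref{eq:main} is the minimax rate up to logarithmic factors.

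(3) We have $\zeta>\nu/(3\nu+d)$ for all $\nu$ and $d$. Hence, for $1\le P_T\le T^{1-\Omega(1)}$, the bound~\eqref{eq:main} is polynomially smaller than the minimax regret under a supremum-norm budget of the same size~\cite{iwazaki,cai}. If $\nu\le d$, a constant RKHS-norm budget leaves the stationary exponent unchanged.

(4) The bounds of~\cite{zhou,hong} hold for general kernels. Ours use the embedding of $\cH$ in a Sobolev space, and we claim no improvement for kernels with polylogarithmic $\gamma_T$.

\section{Proofs of Theorems}
We work in the surrogate model throughout. The best expert fits a linear model of dimension at most
\begin{equation}\label{eq:N}
N=\sum_{i=0}^Jn_i\Big(1+\frac P{\tau_i}\Big)=\tO\big(\eps^{-d/\nu}+P\eps^{1-\beta}\big).
\end{equation}
The estimate follows from $n_i/\tau_i=m2^{i(d-\nu)}/\eps$ and $2^{J\nu}\lesssim1/\eps$. This model is misspecified by about $\eps$. In general, such an error can be amplified by the square root of the dimension~\cite{lattimore}. The key point below is that the \emph{sum of squares} of the errors over all probes in an epoch is $\tO(\eps^2)$, however many probes there are. A bound on the total squared error of ridge regression is then enough.

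We use two standard concentration facts.
\begin{itemize}
\item[(F1)] Suppose independent random variables are bounded in absolute value by $\Delta/\Lambda$, and their second moments sum to at most $\Delta^2/\Lambda$. By Bernstein's inequality, their sum is within $\Delta$ of its mean except with probability $2\exp(-\Lambda/4)$.
\item[(F2)] Let $X_1,X_2,\dots$ be adapted indicators with conditional means $\bar X_1,\bar X_2,\dots$. Except with probability $2\exp(-\Lambda)$, all partial sums satisfy
\[
\tfrac12\textstyle\sum\bar X_i-\Lambda\le\sum X_i\le2\sum\bar X_i+\Lambda .
\]
This is Ville's inequality for the supermartingales $\exp\sum(X_i-2\bar X_i)$ and $\exp\sum(\bar X_i/2-X_i)$.
\end{itemize}

\subsection{Multi-Scale Representation}
Let $s=\nu+d/2$. The Mat\'ern RKHS on $\mathbb R^d$ is the Sobolev space $H^s(\mathbb R^d)$ with an equivalent norm, and $\cH$ is its restriction to $\cX$~\cite[Chapter~10]{wendland}. Thus $\norm f_{H^s(\cX)}\lesssim\norm f_\cH$.

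Let $|f|_{s,C}$ be the Sobolev seminorm on a cube $C$. For integer $s$, its square is $\sum_{|\gamma|=s}\int_C|\partial^\gamma f|^2$. Otherwise its square is
\[
\sum_{|\gamma|=\lfloor s\rfloor}\int_C\int_C\frac{|\partial^\gamma f(x)-\partial^\gamma f(x')|^2}{|x-x'|^{d+2(s-\lfloor s\rfloor)}}\,dx\,dx'.
\]
The Bramble--Hilbert lemma, which holds for integer and fractional $s$~\cite{dupont}, states that $\inf_{\pi\in\Pi}\norm{f-\pi}_{H^s(\cX)}\lesssim|f|_{s,\cX}$.

Put $\err_C(f)=\inf_{\pi\in\Pi}\sup_C|f-\pi|$. Since $s>d/2$, Sobolev embedding and rescaling give $\err_C(f)\lesssim2^{-i\nu}|f|_{s,C}$ for $C\in\cC_i$. Also $\sum_{C\in\cC_i}|f|^2_{s,C}\le|f|^2_{s,\cX}$. Therefore
\begin{equation}\label{eq:BH}
\sum_{C\in\cC_i}\err_C(f)^2\lesssim4^{-i\nu}\norm f_\cH^2 .
\end{equation}

\begin{lemma}\label{lem:probe}
Let $f\in\cH$, and let $A$ be the list of scale-$j$ probes of a nonempty $S\subset\cX_0$. The following hold, with constants independent of $S$.
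\begin{itemize}
\item[(a)] $\sum_{a\in A}a(f)^2\lesssim4^{-j\nu}\norm f_\cH^2$.
\item[(b)] If $i\ge j$ and $f\perp U_i$, then $\sum_{a\in A}a(f)^2\lesssim4^{-i\nu}\norm f_\cH^2$.
\item[(c)] If $\norm f_\cH\le1$ and $|\hat a-a(f)|\le\xi$ for all probes $a$ of scales $0,\dots,J$, then $|\hat f-f|\le W\xi+\eps$ on $S$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $j=0$ there are at most $m$ probes, and $|a(f)|\le\norm f_\cH$. For $j\ge1$, a probe is supported in its parent cube $C'\in\cC_{j-1}$ and vanishes on $\Pi$. Hence $|a(f)|\le\err_{C'}(f)$. Each $C'$ is the parent cube of at most $m2^d$ probes, so~\eqref{eq:BH} applies.

(b) Let $C\in\cC_i$. The $L^2(C)$ projection onto $\Pi$ fixes $\Pi$ and sends $f$ to zero. By rescaling, its operator norm in the supremum norm is a constant independent of $C$. Hence $\sup_C|f|\lesssim\err_C(f)$. For a probe with parent cube $C'$, taking $C'=\cX$ if $j=0$, this gives
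\[
a(f)^2\le\sup_{C'}f^2\lesssim\sum_{C\in\cC_i,\ C\subset C'}\err_C(f)^2 .
\]
Sum over the probes and use~\eqref{eq:BH}.

(c) The measures $\mu_j^x$ and $\delta_x$ agree on $\Pi$, so $\cI_{C_{j-1}}\mu_j^x=\mu_{j-1}^x$. With $\mu_{-1}^x=0$, it follows that
\[
(m+1)\sum_{v\in S_{C_j}}\mu_j^x(\{v\})\,a_{C_j,v}=\mu_j^x-\mu_{j-1}^x .
\]
Summing over $j$ shows that $|\hat f(x)-\mu_J^x(f)|\le W\xi$. Finally, $|\mu_J^x(f)-f(x)|\le(m+1)\err_{C_J}(f)$. By~\eqref{eq:BH} and the choice of $J$, this is at most $\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:msf}}
Regret is nonnegative in every round, so we may let the last epoch run to its end. For a given unit, let $\bar f_e$ be the average of $f_t$ over its slot in epoch $e$, and let $z_{e,u}=a_{e,u}(\bar f_e)\in[-1,1]$. Call epoch $e$ \emph{bad} for the unit if its answer for some $u$ differs from $z_{e,u}$ by more than $5\Delta$. The theorem rests on the following bound.

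\begin{lemma}\label{lem:unit}
With probability at least $1-\delta$, for every $\ell$, every unit of level $\ell$ has at most $\tO((N+L)/b_\ell)$ bad epochs.
\end{lemma}

We first deduce the theorem. Let $I_e$ be the set of rounds in epoch $e$, and let $f$ be the function in its first round. Every function in the epoch, and hence every slot average, is within $P(I_e)$ of $f$ in $\cH$. Call level $\ell$ \emph{spoiled} if $P(I_e)>\Delta_\ell$ or if the epoch is bad for some unit of level $\ell$. Let $\ell_e$ be the first spoiled level, or $K$ if there is none.

For $\ell<\ell_e$, Lemma~\ref{lem:probe}(c) with $\xi=6\Delta_\ell$ gives $|\hat f-f|\le7W\Delta_\ell$ on $S_\ell$. By induction on $\ell$, the set $S_{\ell+1}$ contains a maximizer of $f$ over $\cX_0$, and all its points have gap at most $28W\Delta_\ell$ under $f$. The sets are nested, and all gaps are at most $2$. So, for every $\ell\le K$ and $t\in I_e$, all points of $S_\ell$ have gap at most
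\[
56W(\Delta_\ell+\Delta_{\ell_e})+2P(I_e)
\]
under $f_t$. Units of level $\ell$ query only points of $S_\ell$, and $h_\ell\Delta_\ell=2\Lambda/\eps$. Summing over units and epochs gives
\[
\cR(T)=\tO\Big(\frac L\eps+H\sum_e\Delta_{\ell_e}+HP\Big).
\]
In each epoch, either $\Delta_{\ell_e}=\eps$, or $\Delta_{\ell_e}<P(I_e)$, or the epoch is bad for a unit of level $\ell_e$. Since $\Delta_\ell/b_\ell=\eps$, Lemma~\ref{lem:unit} yields
\[
\sum_e\Delta_{\ell_e}\le\eps L+P+\tO\big(\eps(N+L)\big).
\]
By~\eqref{eq:HL} we obtain $\cR(T)=\tO(\eps T+N/\eps+P/\eps^2)$. Together with~\eqref{eq:N} and $\beta\ge2$, this proves Theorem~\ref{thm:msf}.

\begin{proof}[Proof of Lemma~\ref{lem:unit}]
Fix a unit $(\ell,j,r)$. Slots occur at deterministic times, and every epoch starts from $\cX_0$. Information passes only from a unit to the units that follow it in the order of Algorithm~\ref{alg:msf}. Hence the inputs of our unit in \emph{all} epochs are determined by the random draws and the variables $\omega_t$ belonging to the units that precede it in this order. We condition on these. All the probes $a_{e,u}$ are then fixed, and the unit's own randomness keeps its distribution.

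Given $\cT_e$ and $u\in\cT_e$, the variable $Y_{e,u}$ has mean $z_{e,u}$. It is a sum of independent terms bounded by $2b/h=\Delta^2/\Lambda$, whose second moments sum to at most $2b/h$. By (F1), we may assume that
\begin{equation}\label{eq:Y}
|Y_{e,u}-z_{e,u}|\le\Delta\quad\text{for all }e\text{ and all }u\in\cT_e .
\end{equation}
Over all units, this proof applies (F1) and (F2) a number of times that is polynomial in $T$. The total failure probability is thus at most $\delta$ by the choice of $\Lambda$.

If $r=0$, then~\eqref{eq:Y} shows that no epoch is bad. Let $r\ge1$, so that $n\le2n_j$. Define
\[
\chi(e)=\sum_{e'<e}\norm{\bar f_{e'+1}-\bar f_{e'}}_\cH,\qquad \kappa^*(e)=\lfloor\chi(e)/\tau_j\rfloor .
\]
The difference $\bar f_{e+1}-\bar f_e$ is the average of $f_{t+H}-f_t$ over the slot in epoch $e$. The triangle inequality then gives $\chi(L)\le P$, so $\kappa^*$ is one of the experts. Say that $\kappa^*$ is \emph{wrong} at $(e,u)$ if it is sure there and $|g^{\kappa^*}_{e,u}-z_{e,u}|>3\Delta$. Let $N_{\rm u}$ and $N_{\rm w}$ be the numbers of pairs $(e,u)$ at which $\kappa^*$ is unsure and wrong, respectively.

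\begin{claim}\label{clm:unsure}
$N_{\rm u}=\tO(N/p)$.
\end{claim}

\begin{claim}\label{clm:wrong}
Except with probability $2nL\exp(-\Lambda/4)$, we have $N_{\rm w}=\tO((N+L)/b^2)$.
\end{claim}

Assume the claims for now. We bound
\[
\Sigma=\sum_e\sum_\kappa w_e(\kappa)\lambda_e(\kappa)
\]
from both sides. Let $\mathcal G_e$ be generated by the unit's randomness before epoch $e$, together with $(Z_{e,u})_{u\in[n]}$. The weights, predictions and answers of epoch $e$ are $\mathcal G_e$-measurable. Training rounds do not use $\cT_e$, so $\cT_e$ is independent of $\mathcal G_e$. It contains any given index with probability $p$.

\emph{Lower bound.} In a bad epoch, let $u_e$ be the first index answered with error greater than $5\Delta$. The answer is a weighted median, so experts of total weight at least $1/2$ have error greater than $5\Delta$ at $u_e$. There are two cases.
\begin{itemize}
\item Suppose $\psi_{e,u_e}\ge1/4$. All $n/2$ unanswered indices then have $\psi_{e,u}\ge1/4$. The epoch contributes at least $p/8$ to $\Sigma$.
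\item Suppose $\psi_{e,u_e}<1/4$. Experts of total weight at least $1/4$ are then sure at $u_e$ and have error greater than $5\Delta$. If $u_e\in\cT_e$, they are all caught by~\eqref{eq:Y}, and the epoch contributes at least $1/4$.
\end{itemize}
Let $A_1$ and $A_2$ count the bad epochs of the two kinds. By (F2), we have $u_e\in\cT_e$ in at least $pA_2/2-\Lambda$ epochs of the second kind. Hence
\begin{equation}\label{eq:low}
\Sigma\ge p(A_1+A_2)/8-\Lambda .
\end{equation}

\emph{Upper bound.} The losses lie in $[0,2]$, where $\exp(-x)\le1-x/3$. The normalizing factors of the updates therefore have product at most $\exp(-\Sigma/3)$. Since $w_{L+1}(\kappa^*)\le1$, we get
\begin{equation}\label{eq:up}
\Sigma/3\le\ln\frac1{w_1(\kappa^*)}+\sum_e\lambda_e(\kappa^*).
\end{equation}
At most $L^q$ experts have $\kappa(L)=q$, so the unnormalized prior has mass at most $2$. The first term in~\eqref{eq:up} is thus at most $\ln2+(P/\tau_j)\ln(2L)$. By~\eqref{eq:Y}, the expert $\kappa^*$ is caught only if $\cT_e$ contains an index at which it is wrong. Given $\mathcal G_e$, the latter event has probability at most $p$ times the number of such indices. So (F2) gives
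\[
\sum_e\lambda_e(\kappa^*)\le2pN_{\rm w}+\Lambda+\frac pnN_{\rm u}.
\]
Combining this with~\eqref{eq:low} and~\eqref{eq:up}, we find
\[
A_1+A_2=\tO\Big(N_{\rm w}+\frac{N_{\rm u}}n+\frac{1+P/\tau_j}{p}\Big).
\]
Now use the claims, together with $np=b\ge1$, $1/p\le2n_j/b$ and $n_j(1+P/\tau_j)\le N$. The right side is $\tO((N+L)/b)$, as required. It remains to prove the claims. In both proofs, all features are those of $\kappa^*$.

\textbf{Proof of Claim~\ref{clm:unsure}.} Since $\kappa_i^*(L)\le P/\tau_i$, the feature space has dimension at most $N$. Applying $1-x\le-\ln x$ to the eigenvalues of $V_e^{-1}V_{e-1}$ gives
\[
\sum_u\sigma^2_{e,u}=\operatorname{tr}(\mathrm{Id}-V_e^{-1}V_{e-1})\le\ln\frac{\det V_e}{\det V_{e-1}} .
\]
Therefore $pN_{\rm u}\le\sum_{e,u}\sigma_{e,u}^2\le N\ln(1+nL/\eps^2)$.

\textbf{Proof of Claim~\ref{clm:wrong}.} We first construct a parameter that fits all epochs. For $j\le i\le J$, let $e_i$ be the first epoch with $\kappa_i^*(e_i)=\kappa_i^*(e)$. Then
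\[
\norm{\bar f_e-\bar f_{e_i}}_\cH\le\chi(e)-\chi(e_i)\le\tau_i+\tau_j\le2\tau_i .
\]
Let $\theta^*$ equal $D_i\bar f_{e_i}$ in position $(i,\kappa_i^*(e))$, and zero in positions that are never used. This is well defined because $e_i$ depends only on the position. There are at most $N$ positions, so $\norm{\theta^*}^2\le N$.

Let $\bar f_e^\perp$ be the component of $\bar f_e$ orthogonal to $U_J$. Then
\[
z_{e,u}-\varphi_{e,u}^\top\theta^*=a_{e,u}(\bar f_e^\perp)+\sum_{i=j}^Ja_{e,u}\big(D_i(\bar f_e-\bar f_{e_i})\big).
\]
Apart from zeros, the probes of epoch $e$ are a sublist of the scale-$j$ probes of a single set. Apply Lemma~\ref{lem:probe}(a) to the term $i=j$. Apply Lemma~\ref{lem:probe}(b) to the other terms, using $D_i\cH\perp U_{i-1}$ for $i>j$. This gives
\begin{align}
\Big(\sum_u(z_{e,u}-\varphi_{e,u}^\top\theta^*)^2\Big)^{1/2}&\lesssim2^{-J\nu}+\sum_{i=j}^J2^{-i\nu}\tau_i\nonumber\\
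&\le(J+2)\eps .\label{eq:fit}
\end{align}

Next consider regression on the exact values. Let $\theta_e$ minimize
\[
F_e(\theta)=\eps^2\norm\theta^2+\sum_{e'\le e}\sum_u(z_{e',u}-\varphi_{e',u}^\top\theta)^2,
\]
and put
\[
\bar g_{e,u}=\varphi_{e,u}^\top\theta_e=\sum_{e'\le e}\sum_{u'}c^{e,u}_{e',u'}z_{e',u'}.
\]
Since $\theta_{e-1}$ minimizes $F_{e-1}$, we have
\[
F_e(\theta_e)\ge F_{e-1}(\theta_{e-1})+\sum_u(z_{e,u}-\bar g_{e,u})^2 .
\]
Summing over $e$ and using~\eqref{eq:fit},
\begin{equation}\label{eq:btl}
\sum_{e,u}(z_{e,u}-\bar g_{e,u})^2\le F_L(\theta^*)=\tO\big(\eps^2(N+L)\big).
\end{equation}

Finally, fix a pair $(e,u)$ at which $\kappa^*$ is sure, and abbreviate $c=c^{e,u}_{e',u'}$. These coefficients are deterministic under our conditioning, and
\[
\sum_{e'\le e}\sum_{u'}c^2=\varphi_{e,u}^\top V_e^{-1}(V_e-\eps^2\mathrm{Id})V_e^{-1}\varphi_{e,u}\le\sigma^2_{e,u}\le p .
\]
Each $Z_{e',u'}$ has mean $z_{e',u'}\in[-1,1]$. Hence the truncation in~\eqref{eq:g} satisfies
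\[
|\mathbb E g^{\kappa^*}_{e,u}-\bar g_{e,u}|\le\sum|c|\,\ind\{|c|>p/\Delta\}\le\frac\Delta p\sum c^2\le\Delta .
\]
Moreover, $g^{\kappa^*}_{e,u}$ is a sum of independent terms, one for each round in the unit's first $e$ slots. We have $2n/h=\Delta^2/(p\Lambda)$. So each term is bounded by $(2n/h)(p/\Delta)=\Delta/\Lambda$, and the second moments sum to at most $(2n/h)\sum c^2\le\Delta^2/\Lambda$.

By (F1) and a union bound, $|g^{\kappa^*}_{e,u}-\bar g_{e,u}|\le2\Delta$ at all sure pairs, except with the stated probability. Every wrong pair then has $|z_{e,u}-\bar g_{e,u}|>\Delta=b\eps$. The claim follows from~\eqref{eq:btl}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ada}}\label{sec:ada}
The bound is trivial if $P>T$. Otherwise, let $q^*$ be the largest $q\in\{0,\dots,Q\}$ with $P\eps_q^{-\beta}\le\rho_q$. By maximality,
\[
\rho_{q^*}\le\max\{T^{1-\alpha},\,2P^\zeta T^{1-\zeta}\}.
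\]
There are at most $M$ phases, so it suffices to prove the following lemma.

\begin{lemma}\label{lem:phase}
Let $q\ge q^*$, and condition on the history at the start of phase $q$. With probability at least $1-\delta/M$, the regret in the phase is $\tO(\rho_{q^*})$ and, if $q=q^*$, the phase lasts until round $T$.
\end{lemma}

\begin{proof}
We define a virtual run on the $T$ rounds that follow the start of the phase. The main copy runs throughout. Every block, selected or not, has a challenger that runs to the end of the block. A copy of order $i$ receives the sign generated by $\omega_t$ at its own proposal when $\iota_t=i$, and a fair sign otherwise. Scores are computed from these signs. The real copies and scores agree with the virtual ones for as long as they run. The virtual run is independent of which blocks are selected.

By the regret of a copy we mean the regret of its proposals under the functions $f_t$. Each copy faces the surrogate model with the functions $f_t/M$, so Theorem~\ref{thm:msf} applies to it at the cost of a factor $M$. Note that
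\[
\eps_i^{-1-d/\nu}=G_i\ge2^{i/2}.
\]
A score increment is bounded by $M$. Its conditional mean is the regret of the main copy minus that of the challenger in that round. There are at most $3T$ virtual copies. By Theorem~\ref{thm:msf}, Azuma's inequality and a union bound, we can fix $\Gamma=\tO(1)$, with $\Gamma\ge M$, so that the following hold except with probability $\delta/(2M)$.
\begin{itemize}
\item[(E1)] Every copy, of order $i$ and run on an interval $I$, has regret at most $\Gamma(|I|\eps_i+P(I)\eps_i^{-\beta})$.
\item[(E2)] On every initial segment of a block of order $i$, the score is within $\Gamma G_i$ of the main copy's regret minus the challenger's regret.
\end{itemize}
Call a block of order $i$ \emph{decisive} if its virtual score ever exceeds $4\Gamma G_i$ in absolute value. Given the virtual run, we apply (F2) twice for each $i<q$: to the selection indicators of all blocks of order $i$, and to those of the decisive blocks in time order. All these bounds hold except with probability $4M\exp(-\Lambda)\le\delta/(2M)$. Since $\alpha<1/2$, we also have
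\begin{equation}\label{eq:Gp}
G_i\le G_i/p_i=2^{i(1-2\alpha)}/\eps_q\le G_q\le\rho_q\le\rho_{q^*} .
\end{equation}

\emph{The main copy when $q=q^*$.} By (E1), its regret is at most $2\Gamma\rho_q$. By (E2), on a decisive block $I$ of order $i$, either the main copy or the challenger has regret greater than $3\Gamma G_i$. The first case occurs on at most $\rho_q/G_i$ blocks. In the second case, (E1) gives $P(I)\eps_i^{-\beta}>2G_i$. Since $P\eps_i^{-\beta}\le\rho_q$, this also occurs on at most $\rho_q/G_i$ blocks. By (F2), at most $4p_i\rho_q/G_i+\Lambda$ decisive blocks of order $i$ are selected. So the phase does not end early.

\emph{The main copy when $q>q^*$.} At most $4p_i\rho_q/G_i+\Lambda+1$ challengers of order $i$ are halted in the phase. Every selected decisive block contained in the phase has its challenger halted. At most one further block of order $i$ meets the phase without being contained in it. By (F2) and~\eqref{eq:Gp}, the number of decisive blocks of order $i$ that meet the phase is therefore at most
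\[
\frac{8\rho_q}{G_i}+\frac{4\Lambda+2}{p_i}+1\lesssim\frac{\Lambda\rho_{q^*}}{G_i}.
\]
Call a block $I$ of order $i\le q^*$ \emph{rough} if it is decisive or if $P(I)\eps_i^{-\beta}>G_i$. Since $P\eps_i^{-\beta}\le\rho_{q^*}$, only $O(\Lambda\rho_{q^*}/G_i)$ rough blocks of order $i$ meet the phase. On a block that is not rough, (E1) and (E2) bound the main copy's regret by $7\Gamma G_i$. The same bound is trivial on any block of order $0$.

Cover the phase by blocks of order $q^*$. Repeatedly split each rough block of positive order into its two halves, discarding halves that miss the phase. Each final block has order $q^*$ or is a half of a rough block that meets the phase. Since $G_i$ increases with $i$, the main copy's regret in the phase is at most
\[
7\Gamma\Big(\frac{T}{2^{q^*}}G_{q^*}+2\sum_{i=1}^{q^*}O(\Lambda\rho_{q^*})\Big)=\tO(\rho_{q^*}).
\]

\emph{The challengers.} Up to and including its last round, a real challenger of order $i$ has a score of absolute value at most $4\Gamma G_i+M$. By (E2), its regret exceeds that of the main copy on the same rounds by at most $6\Gamma G_i$. By (F2), at most $2p_iT2^{-i}+\Lambda$ blocks of order $i$ are selected. These blocks are disjoint. So the total regret of the challengers of order $i$ exceeds the main copy's regret in the phase by at most
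\[
6\Gamma G_i(2p_iT2^{-i}+\Lambda)=6\Gamma(2\rho_q+\Lambda G_i)=\tO(\rho_{q^*}).
\]
Every point played is the proposal of a running copy. Adding the bounds for the at most $M$ orders proves the lemma.
\end{proof}

\section{Conclusion}
For Mat\'ern kernels and a variation budget $P_T\le T$ in the RKHS norm, the minimax dynamic regret is $T^{1-\alpha}+P_T^\zeta T^{1-\zeta}$ up to logarithmic factors, and it can be attained without knowing the budget. The gain over a supremum-norm budget comes from the slow drift of fine spatial scales. Our algorithms keep exponentially many experts, and we have not optimized the logarithmic factors. Whether the same rate can be attained in polynomial time remains open.

\end{document}
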